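\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{A Short Proof of Local-Linear Convergence for Nonconvex Equality-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For nonconvex equality-constrained optimization, Curtis, Guo, and Robinson recently showed that the Gradient-Eigenstep method of Goyens et al., started near a strong second-order stationary point, coincides with gradient descent on Fletcher's augmented Lagrangian and converges linearly. In this paper, a short and self-contained proof of their theorem is given. It rests on one observation: a weighted sum of the gradient norm and the distance to the initial point does not increase along a step. The theorem is recovered with all of its constants. As by-products, two of its four restrictions on the initial accuracy are removed, longer steps are allowed, and the iteration bound is roughly halved.
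\end{abstract}

\section{Introduction}

This paper concerns the local rate of convergence of a penalty method for smooth optimization problems with nonlinear equality constraints. The penalty function is Fletcher's augmented Lagrangian, which is obtained by evaluating the usual augmented Lagrangian at least-squares multipliers. It is smooth, and a finite penalty parameter suffices for exactness, so one can minimize it with ordinary unconstrained methods.

The function was introduced by Fletcher~\cite{Flet1970}. Estrin et al.~\cite{EstrFrieOrbaSaun2020} showed how to evaluate it efficiently and gave explicit thresholds for the penalty parameter. Goyens, Eftekhari, and Boumal~\cite{GoyeEfteBoum2024} then proposed the Gradient-Eigenstep method and bounded the number of iterations that it needs to reach an approximate second-order stationary point. Most recently, Curtis, Guo, and Robinson~\cite[Theorem~2.1]{CurtGuoRobi2026} established a local-linear rate for this method, with explicit conditions on the penalty parameter, step size, and initial point. They applied that theorem to their progressive sampling strategy~\cite{CurtGuoRobi2025}. Their proof expands the gradient to second order at each iterate, controls the gradient norm, smallest Hessian eigenvalue, and constraint violation by a simultaneous induction, and relies on~\cite{GoyeEfteBoum2024} to return to the constrained problem. We are not aware of a later simplification.

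Our contribution is a simpler proof of \cite[Theorem~2.1]{CurtGuoRobi2026}, in a slightly stronger form, that uses only calculus and linear algebra. We bound the Hessian once, before any step is taken, and then show that a single set is invariant under the gradient step. The rate, the acceptance of the step, and the quality of the final point all follow from that argument. The ingredients have precedents. A weighted sum of a residual norm and the distance to the initial point was used by Oymak and Soltanolkotabi~\cite[Theorem~2.1]{OymaSolt2019} for nonlinear least squares, and contraction through an averaged Hessian is classical; see, e.g., \cite[\S1.4]{Poly1987}. Our one lemma condenses estimates from \cite[Propositions~2.2 and~2.6]{GoyeEfteBoum2024} and \cite[Lemma~2.1]{CurtGuoRobi2026}, and we prove it in full.

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $[m] := \{1,\dots,m\}$. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order, and $\preceq$ is the semidefinite order. For $c : \R^n \to \R^m$, the matrix $\nabla c \in \R^{n \times m}$ has the gradients of the components $[c]_j$ as its columns.

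\subsection{Organization}

The theorem is stated and proved in \S\ref{sec.main}. We compare it with the original statement and proof in \S\ref{sec.comparison} and conclude in \S\ref{sec.conclusion}.

\section{Local-Linear Convergence}\label{sec.main}

In this section, we analyze the Gradient-Eigenstep method for the problem
\begin{equation}\label{eq.problem}
  \min_{z \in \R^n}\ f(z)\ \ \text{subject to}\ \ c(z) = 0.
\end{equation}
The assumptions are those of \cite{CurtGuoRobi2026}, except that we need their bounds only on the set $\Ccal_R$ below and not on an enlargement of it.

\begin{assumption}\label{ass.smooth}
  The functions $f : \R^n \to \R$ and $c : \R^n \to \R^m$ are of class $C^2$. For some $R > 0$ and $\smin > 0$, the set $\Ccal_R := \{z \in \R^n : \|c(z)\| \leq R\}$ is compact and $\sigma_m(\nabla c(z)) \geq \smin$ for all $z \in \Ccal_R$.
\end{assumption}

Let $L(z,\hat y) := f(z) + c(z)^T \hat y$ be the Lagrangian of \eqref{eq.problem}. Wherever $\nabla c$ has rank $m$, the least-squares multiplier and Fletcher's augmented Lagrangian with parameter $\rho > 0$ are
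\[
  y := -(\nabla c^T \nabla c)^{-1} \nabla c^T \nabla f \quad \text{and} \quad F_\rho := f + c^T y + \rho \|c\|^2.
\]

\begin{assumption}\label{ass.lipschitz}
  The function $y$ is of class $C^2$ on an open set containing $\Ccal_R$. The Hessians of $f + c^Ty$ and $\|c\|^2$ are Lipschitz on $\Ccal_R$ with constants $M_f$ and $M_c$, so that $\nabla^2 F_\rho$ is Lipschitz on $\Ccal_R$ with constant $M_\rho := M_f + \rho M_c$.
\end{assumption}

By compactness, $\lambda_{R,\rho} := \max_{z \in \Ccal_R} \lambda_1(\nabla^2 F_\rho(z))$ is finite, and there exists $\kappa > 0$ such that, on $\Ccal_R$,
\begin{equation}\label{eq.kappa}
  \|y\|,\ \|\nabla y\|,\ \|\nabla c\|,\ \|\nabla^2 f\|,\ \|\nabla^2 [y]_j\|,\ \|\nabla^2 [c]_j\| \ \leq\ \kappa \quad \text{for all } j \in [m].
\end{equation}
Fix any such $\kappa$. The theorem is stated in terms of the following constants from \cite{CurtGuoRobi2026}:
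\begin{gather*}
  \omega_\rho := 1 + \kappa + 2\rho\kappa, \qquad
  \eta_\rho := \frac{2\sqrt m \kappa}{\smin} + m\kappa(1 + 2\rho), \qquad
  \gamma := \Big(1 + \frac{2}{\smin}\Big)\frac{\kappa}{\sqrt5}, \\
  \text{and} \quad \rho_\beta := \max\left\{\frac{\max\{1,\kappa\}}{\smin},\ \frac{\beta + \kappa + m\kappa^2}{2\smin^2}\right\} \quad \text{for } \beta > 0.
\end{gather*}

\begin{definition}\label{def.stationary}
  Write $g(z) := \nabla_z L(z,y(z))$ and $H(z) := \nabla^2_{zz} L(z,y(z))$, where the derivatives are taken with the multiplier held fixed, and let
  \begin{align*}
    r(z) &:= \|\nabla L(z,y(z))\| = (\|g(z)\|^2 + \|c(z)\|^2)^{1/2} \\
    \text{and}\ \ h(z) &:= \inf\{d^T H(z) d : \nabla c(z)^T d = 0,\ \|d\| = 1\},
  \end{align*}
  with $\inf \emptyset = \infty$. We call $z$ strongly $(\epsilon,\beta)$-stationary if $r(z) \leq \epsilon$ and $h(z) \geq \beta$.
\end{definition}

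The Gradient-Eigenstep method \cite[Algorithm~1]{GoyeEfteBoum2024} has a gradient tolerance $\epsilon_1$, a trial step size $\alpha_{01}$, and a sufficient-decrease parameter $c_1$. Let $z$ be an iterate and $G := \nabla F_\rho(z)$. If $\|G\| > \epsilon_1$, then the method moves to $z - \alpha G$, where $\alpha$ is found by backtracking from $\alpha_{01}$ until
\begin{equation}\label{eq.armijo}
  z - \alpha G \in \Ccal_R \quad \text{and} \quad F_\rho(z - \alpha G) \leq F_\rho(z) - c_1 \alpha \|G\|^2.
\end{equation}
If $\|G\| \leq \epsilon_1$, then it returns $z$, unless $\nabla^2 F_\rho(z)$ has a sufficiently negative eigenvalue, in which case it takes an \emph{eigenstep} along a direction of negative curvature.

We first compare $r$ and $h$ with the corresponding quantities for $F_\rho$.

\begin{lemma}\label{lem.compare}
  Suppose that Assumptions~\ref{ass.smooth} and~\ref{ass.lipschitz} hold, $\beta > 0$, and $\rho > \rho_\beta$. Let $\nu := \sqrt m \kappa (1 + 2\rho)$ and $\hat\eta := \nu + 2\sqrt m \kappa/\smin$. Then, at every point of $\Ccal_R$,
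  \begin{gather}
    \rho\smin\|c\| \leq \|\nabla F_\rho\|, \qquad r/\sqrt5 \leq \|\nabla F_\rho\| \leq \omega_\rho r, \label{eq.first} \\
    \text{and} \quad \min\{h,\beta\} - \hat\eta r \leq \lambda_n(\nabla^2 F_\rho) \leq h + \nu\|c\|. \label{eq.second}
  \end{gather}
\end{lemma}
\begin{proof}
  Write $A := \nabla c$ and $Y := \nabla y$. The definitions of $y$ and $F_\rho$ give
  \[
    A^T g = 0 \quad \text{and} \quad \nabla F_\rho = g + 2\rho Ac + Yc,
  \]
  so $\|\nabla F_\rho\| \leq \omega_\rho r$. Since $g$ is orthogonal to $Ac$ and $\|Y\| \leq \kappa \leq \rho\smin$,
  \[
    \max\{\|g\|,\ 2\rho\smin\|c\|\} \leq \|g + 2\rho Ac\| \leq \|\nabla F_\rho\| + \rho\smin\|c\|.
  \]
  Hence $\rho\smin\|c\| \leq \|\nabla F_\rho\|$, and then $\|g\| \leq 2\|\nabla F_\rho\|$. As $\rho\smin > 1$, this proves \eqref{eq.first}.

  For \eqref{eq.second}, note from \eqref{eq.kappa} that $\|\sum_j w_j \nabla^2 [c]_j\| \leq \sqrt m \kappa \|w\|$ for all $w \in \R^m$, and likewise with $[y]_j$ in place of $[c]_j$. In particular, $\|H\| \leq \kappa + m\kappa^2$. The Jacobian of $g$ is $H + AY^T$, so for any unit vector $d$,
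  \begin{equation}\label{eq.form}
    d^T \nabla^2 F_\rho\, d = d^T H d + 2 d^T A Y^T d + 2\rho\|A^T d\|^2 + e_1,
  \end{equation}
  where $e_1 := \sum_j [c]_j\, d^T(\nabla^2 [y]_j + 2\rho\nabla^2 [c]_j)d$ has $|e_1| \leq \nu\|c\|$. Taking $A^Td = 0$ gives the upper bound in \eqref{eq.second}. For general $d$, write $d = u + v$ with $A^Tu = 0$ and $v = Aw$, so that $\|w\| \leq 1/\smin$ and $\|A^Tv\| \geq \smin\|v\|$. Differentiating the identity $(Aw)^Tg = 0$ along $d$, with $w$ fixed, gives
  \[
    v^T(H + AY^T)d = e_2 := -\textstyle\sum_j w_j\, g^T \nabla^2 [c]_j\, d, \quad \text{where } |e_2| \leq \sqrt m \kappa \|g\|/\smin.
  \]
  Since $d^TA = v^TA$ and $(d - 2v)^THd = u^THu - v^THv$, equation \eqref{eq.form} becomes
  \begin{align*}
    d^T \nabla^2 F_\rho\, d &= u^THu - v^THv + 2\rho\|A^Tv\|^2 + e_1 + 2e_2 \\
    &\geq u^THu + (2\rho\smin^2 - \kappa - m\kappa^2)\|v\|^2 - \hat\eta r.
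  \end{align*}
  The coefficient of $\|v\|^2$ is at least $\beta$, and $\|u\|^2 + \|v\|^2 = 1$, so the lower bound in \eqref{eq.second} follows.
\end{proof}

The cancellation of the terms that couple $u$ and $v$ is the same one that underlies \cite[Lemma~2.1]{CurtGuoRobi2026} and, at exact stationary points, \cite[Theorem~4]{EstrFrieOrbaSaun2020}. Here it is read off from one scalar identity. We can now prove the main result.

\begin{theorem}\label{th.main}
  Suppose that Assumptions~\ref{ass.smooth} and~\ref{ass.lipschitz} hold, $\beta > 0$, and $\rho > \rho_\beta$. Let $x$ be strongly $(\epsilon,\beta)$-stationary, where
  \begin{equation}\label{eq.eps}
    0 < \epsilon \leq \min\left\{\frac{\beta}{2(\eta_\rho + 4M_\rho\omega_\rho/\beta + \gamma)},\ \frac{R}{\omega_\rho}\right\},
  \end{equation}
  let $t > 0$ satisfy $t\lambda_{R,\rho} \leq 1$, and let $\epsilon' \in (0,\epsilon)$. Then $\beta t < 2$, and the Gradient-Eigenstep method started at $x$ with $(\epsilon_1,\alpha_{01},c_1) = (\epsilon'/\sqrt5,\,t,\,\half)$ coincides with gradient descent on $F_\rho$ with constant step size $t$. It stops after at most
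  \begin{equation}\label{eq.T}
    \left\lceil \log_{\frac{2}{2 - \beta t}} \frac{\sqrt5\,\omega_\rho\epsilon}{\epsilon'} \right\rceil \leq \left\lceil \log_{\frac{4}{4 - \beta t}} \frac{\sqrt5\,\omega_\rho\epsilon}{\epsilon'} \right\rceil
  \end{equation}
  iterations and returns a strongly $(\epsilon',\beta')$-stationary point, where
  \[
    \beta' := \beta - \eta_\rho\epsilon - \frac{4M_\rho\omega_\rho}{\beta}\epsilon - \gamma\epsilon' \geq \half\beta.
  \]
\end{theorem}
\begin{proof}
  We drop the subscript $\rho$ from $F_\rho$, $M_\rho$, $\omega_\rho$, and $\eta_\rho$. The inequality $\beta' \geq \half\beta$ is immediate from \eqref{eq.eps} and $\epsilon' < \epsilon$. Since $\rho > 1/\smin$, one has $\eta - \hat\eta = (\sqrt m - 1)\nu \geq (\sqrt m - 1)\gamma$, and therefore
  \begin{equation}\label{eq.b}
    b := \beta - \hat\eta\epsilon - 2M\omega\epsilon/\beta \ \geq\ \beta' + \sqrt m\,\gamma\epsilon' \ >\ \half\beta.
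  \end{equation}
  As $\|c(x)\| \leq \epsilon \leq R$, Lemma~\ref{lem.compare} applies at $x$ and gives $\|\nabla F(x)\| \leq \omega\epsilon$ and $\lambda_n(\nabla^2 F(x)) \geq \beta - \hat\eta\epsilon$. By Assumption~\ref{ass.lipschitz} and the choice of $t$, it follows that
  \begin{equation}\label{eq.hessian}
    bI \preceq \nabla^2 F(z) \preceq t^{-1} I \quad \text{for all } z \in \Ccal_R \text{ with } \half\beta\|z - x\| \leq \omega\epsilon.
  \end{equation}
  Taking $z = x$ shows that $\beta t < 2$.

  We claim that the gradient step maps the set
  \[
    \Kcal := \{z \in \Ccal_R : \|\nabla F(z)\| + \half\beta\|z - x\| \leq \omega\epsilon\},
  \]
  which contains $x$, into itself. Take $z \in \Kcal$, and put $G := \nabla F(z)$ and $z_s := z - sG$. For all $s \in [0,t]$,
  \begin{equation}\label{eq.distance}
    \half\beta\|z_s - x\| \leq \half\beta\|z - x\| + \half\beta s\|G\| \leq \omega\epsilon - (1 - \half\beta s)\|G\|.
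  \end{equation}
  Let $\tau$ be the largest number in $[0,t]$ such that the segment $[z,z_\tau]$ lies in the closed set $\Ccal_R$. By \eqref{eq.distance} and $\beta t < 2$, the bounds \eqref{eq.hessian} hold on this segment. Hence
  \begin{equation}\label{eq.contract}
    \|\nabla F(z_\tau)\| = \left\|\Big(I - \int_0^\tau \nabla^2 F(z_s)\,ds\Big)G\right\| \leq (1 - \half\beta\tau)\|G\|,
  \end{equation}
  because the symmetric matrix in parentheses has its eigenvalues in $[0,1 - \half\beta\tau]$. Adding \eqref{eq.contract} to \eqref{eq.distance} with $s = \tau$ shows that $z_\tau \in \Kcal$. Then \eqref{eq.first} and \eqref{eq.eps} give $\|c(z_\tau)\| \leq \omega\epsilon/(\rho\smin) < R$. Thus $z_\tau$ is interior to $\Ccal_R$, and maximality forces $\tau = t$. This proves the claim.

  Since \eqref{eq.hessian} holds on $[z,z_t]$, Taylor's theorem gives $F(z_t) \leq F(z) - \half t\|G\|^2$, so the trial step size $t$ passes the test \eqref{eq.armijo}. Since $\nabla^2 F$ is positive definite on $\Kcal$, no eigenstep is taken from a point of $\Kcal$. The method is therefore gradient descent with step size $t$, its iterates $x^i$ lie in $\Kcal$, and it stops as soon as $\|\nabla F(x^i)\| \leq \epsilon'/\sqrt5$. By \eqref{eq.contract}, $\|\nabla F(x^i)\| \leq (1 - \half\beta t)^i\omega\epsilon$, which yields \eqref{eq.T}.

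  Finally, at the returned point, \eqref{eq.first} gives $r \leq \epsilon'$ and $\nu\|c\| \leq \sqrt m\kappa(1 + 2/\smin)\|\nabla F\| \leq \sqrt m\,\gamma\epsilon'$. Thus $h \geq b - \sqrt m\,\gamma\epsilon' \geq \beta'$ by \eqref{eq.second}, \eqref{eq.hessian}, and \eqref{eq.b}.
\end{proof}

\section{Comparison: The Original Theorem and Proof}\label{sec.comparison}

Let us confirm that Theorem~\ref{th.main} contains \cite[Theorem~2.1]{CurtGuoRobi2026}. That theorem has the same threshold $\rho_\beta$, stationarity condition on $x$, and algorithmic parameters. Its conclusion has the same $\beta'$, and its iteration bound is the right-hand side of \eqref{eq.T}. It assumes the singular-value and Lipschitz bounds on an open set containing all points within a distance $\delta > 0$ of $\Ccal_R$, and its $\kappa$ also bounds $\|\nabla f\|$. For a positive number $\lambda_\rho \geq \beta + \lambda_{R,\rho}$, it requires \eqref{eq.eps} together with
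\begin{equation}\label{eq.extra}
  \epsilon \leq \frac{\beta\lambda_\rho}{2M_\rho\omega_\rho}, \qquad
  \epsilon \leq \frac{\lambda_\rho\delta}{2\omega_\rho}, \qquad \text{and} \qquad
  0 < t \leq \min\left\{\frac{1}{\lambda_\rho},\ \frac{1}{\beta - \eta_\rho\epsilon - 4M_\rho\omega_\rho\epsilon/\beta}\right\}.
\end{equation}
The last condition gives $t\lambda_{R,\rho} \leq 1$, so these hypotheses imply ours.

Three parts of the original argument are no longer needed. First, the smallest Hessian eigenvalue is not followed from one iterate to the next through a geometric series of losses, since membership in $\Kcal$ already implies \eqref{eq.hessian}. Second, the identity in \eqref{eq.contract} has no remainder. In \cite{CurtGuoRobi2026}, absorbing a quadratic remainder is what requires the first condition in \eqref{eq.extra} and costs a factor of two in the rate. Third, we never estimate anything outside $\Ccal_R$. This removes the margin $\delta$, the second condition in \eqref{eq.extra}, and the separate curvature estimate for the line search.

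The proof also settles two details in the way that \cite{CurtGuoRobi2026} uses \cite{GoyeEfteBoum2024}. There, a new iterate is shown to lie in $\Ccal_R$ by applying the estimates of \cite{GoyeEfteBoum2024} at that iterate, although \cite[Propositions~2.2 and~2.6]{GoyeEfteBoum2024} are stated for points already in $\Ccal_R$. Stopping at $z_\tau$ avoids this difficulty. Also, the constant in \cite[Proposition~2.6]{GoyeEfteBoum2024} involves operator norms of the full second derivatives of $c$ and $y$, for which the componentwise bounds \eqref{eq.kappa} give $\sqrt m\kappa$ rather than $\kappa$. We have kept the factor $\sqrt m$, and \eqref{eq.b} shows that the value of $\beta'$ stated in \cite{CurtGuoRobi2026} is valid nonetheless.

\section{Conclusion}\label{sec.conclusion}

We have derived the local-linear convergence theorem of Curtis, Guo, and Robinson from one pointwise comparison and one invariant set, under weaker hypotheses and with a smaller iteration bound. Their application to progressive sampling \cite[Theorem~3.1]{CurtGuoRobi2026} uses that theorem along with the bound $\lambda_n(\nabla^2 F_\rho) \geq \half\beta$ at the iterates, which is supplied here by \eqref{eq.hessian}. The present proof can therefore replace the original one in that application. The sampling estimates themselves are a separate matter and have not been revisited.

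\section*{Data Availability}

This paper is purely mathematical, and no data are associated with it.

\end{document}
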